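# Privacy-preserving logistic regression: a one-dimensional proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the privacy of logistic regression with a randomly perturbed objective, an algorithm due to Chaudhuri and Monteleoni [1]. Their main theorem asserts $\epsilon$-differential privacy for every sample size $n$ and regularization constant $\lambda$. That statement is false for small $\lambda$. Its known corrections are proved by comparing Jacobian determinants in $d$ dimensions.

We give a proof that takes place on a line, and uses no matrices, no determinants and no formula for the density of the output. It yields the conclusion of [1], for the unmodified algorithm and with no loss in $\epsilon$, whenever $n\lambda\epsilon\ge2$. For all values of the parameters, it yields the best privacy bound that depends only on $n\lambda$ and $\epsilon$. The same argument proves the corrected theorem of Chaudhuri, Monteleoni and Sarwate [2] in full generality, and covers constraints and nonsmooth regularizers with no approximation step.

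## 1 Introduction

A classifier trained on medical or financial records can reveal something about the people in them. Differential privacy [4] limits this leakage, and *objective perturbation* is one of the standard ways to achieve it: the learner adds a random linear term to the training objective and releases the minimizer. The method is easy to state, but its privacy analysis has needed repair more than once [2, 8]. It is therefore useful to have a proof that is easy to check.

The method was introduced in [1], whose Theorem 2 claims $\epsilon$-differential privacy for every $\lambda$. The argument there matches the two noise vectors that produce the same output on neighboring databases, and compares their densities. It overlooks the fact that this matching changes volume. The error was corrected in [2], at the price of a larger privacy parameter. Some correction is unavoidable, and we do not prove the original statement for all $\lambda$: Section 3 gives a counterexample.

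We make three contributions. First, we give a short proof of privacy by a substitution in a single real variable. Second, we show that the resulting bound is optimal. In particular, $n\lambda\epsilon\ge2$ is the weakest condition on $n\lambda$ and $\epsilon$ under which the theorem of [1] is true. Finally, we show that the same proof applies to a class of convex problems that includes every problem covered by the objective perturbation theorem of [2].

### 1.1 Overview and related work

Suppose that an example $x$ is added to a database. Its effect on the output can be cancelled by moving the noise vector parallel to $x$. This motion maps every line parallel to $x$ to itself, so the lines can be treated separately. On each line the motion has the form $t\mapsto t+q(t)$, where $q$ is bounded and slowly increasing. Such a map changes probabilities by a bounded factor, and privacy follows.

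**Proofs by determinants.** The proof in [2] writes the output density using the Hessian determinant of the objective, and bounds the effect of a rank-two change in the Hessian. For logistic regression it gives the parameter $\epsilon+2\log(1+\frac1{4n\lambda})$.

The simplest earlier argument we know adds or removes one example, so that the change has rank one. It is used, with Gaussian noise, by Redberg and Wang [9] and in [5, 8]. Comparing two neighboring databases with their common part then removes the factor 2 before the logarithm, as Watkins and Arora [12] point out. Neither this comparison nor the single logarithm is new here.

That argument shows that the map from noise to output is a diffeomorphism, changes variables in $\mathbf R^d$, applies the matrix determinant lemma, and bounds an inverse Hessian. It needs a twice differentiable objective. For this reason, [2] treats the Huber loss separately, and Kifer, Smith and Thakurta [6] reach constraints and nonsmooth regularizers through smooth approximations and a limit theorem for private mechanisms.

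Our proof uses none of these steps. Its tools are the basic inequality of strong convexity, substitution in one variable, and Fubini's theorem. In the smooth case, our scalar factor $1+q'$ equals the determinant ratio in [9], but we bound it without computing it.

**Additional related work.** Matching noise vectors that give the same output is the idea of [1]. Neel *et al.* [7] use a related matching for discrete domains. The fact that the gradient of each example's loss has a fixed direction is exploited in [8, 9] to control Gaussian tails. Dwork *et al.* [3] also analyzed the algorithm of [1] in a talk; we have seen only its opening slides, and cannot compare results. To our knowledge, the reduction to lines and the sharp condition $n\lambda\epsilon\ge2$ are new.

## 2 Strong convexity and the privacy model

A database consists of $n$ examples $(x_i,y_i)$, with $x_i\in\mathbf R^d$, $\|x_i\|\le1$ and $y_i\in\{-1,1\}$. The norm is Euclidean. Two databases are *neighbors* if they differ in one example.

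**Definition 1** *A randomized mechanism $M$ is $\epsilon$-differentially private [4] if, for all neighbors $D,D'$ and all Borel sets $S$,*
$$\Pr[M(D)\in S]\le e^\epsilon\Pr[M(D')\in S].$$

**Definition 2** *For $\Lambda>0$, a function $F:\mathbf R^d\to\mathbf R\cup\{+\infty\}$ is $\Lambda$-strongly convex if it is lower semicontinuous, is finite somewhere, and $F(w)-\frac\Lambda2\|w\|^2$ is convex.*

We use two textbook facts.

**Minimizers.** If $F$ is $\Lambda$-strongly convex, then $F(w)+b\cdot w$ has a unique minimizer $W(b)$, and its value at any $v$ exceeds the minimum by at least $\frac\Lambda2\|v-W(b)\|^2$ (see [10]). Apply this with $v=W(b')$, exchange $b$ and $b'$, and add the two inequalities. The values of $F$ cancel, leaving
$$\Lambda\|W(b')-W(b)\|^2\le(b-b')\cdot\big(W(b')-W(b)\big).\tag{1}$$
In particular, $W$ is continuous.

**Substitution.** A Lipschitz function on $\mathbf R$ is differentiable almost everywhere. If $\varphi$ is an increasing Lipschitz bijection of $\mathbf R$, then $\int f(s)\,ds=\int f(\varphi(t))\varphi'(t)\,dt$ for every Borel function $f\ge0$ [11, Chapter 7].

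## 3 A Simple Counterexample

We write
$$\Lambda=n\lambda,\qquad\beta=\frac\epsilon2,\qquad\ell(z)=\log(1+e^{-z}),\qquad p(z)=-\ell'(z)=\frac1{1+e^z}.$$
Note that $0<p<1$ and $p'=-p(1-p)$. The following is Algorithm 2 of [1], with its objective multiplied by $n$.

**Algorithm 1:**

1. Draw $b\in\mathbf R^d$ with density $h(b)\propto e^{-\beta\|b\|}$.
2. Output the minimizer of $\frac\Lambda2\|w\|^2+\sum_{i=1}^n\ell(y_ix_i\cdot w)+b\cdot w$.

**Lemma 1** *For $d=1$ and any $n$ and $\epsilon$, Algorithm 1 fails to be $\epsilon$-differentially private when $\lambda$ is small enough.*

PROOF: Let all labels be 1, and let $x_1=\dots=x_{n-1}=0$. If $x_n=0$, the output is $w=-b/\Lambda$, so $\Pr[|w|\le1]\le\beta\Lambda$. If $x_n=1$, the output solves $b=p(w)-\Lambda w$. The right side is decreasing in $w$, so $|w|\le1$ whenever $p(1)\le b\le p(-1)$. This event has a positive probability that does not depend on $\lambda$. The ratio of the two probabilities is therefore unbounded as $\lambda\to0$. $\square$

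The same example contradicts Theorem 3 of [1], which extends the privacy claim to other convex losses.

## 4 A New Proof

We now prove the privacy guarantee, for arbitrary $n,d\ge1$ and $\lambda,\epsilon>0$.

**Theorem 1** *If $n\lambda\epsilon\ge2$, then Algorithm 1 is $\epsilon$-differentially private. In all cases it is $\epsilon^*$-differentially private, where*
$$\epsilon^*=\frac\epsilon2+\log K,\qquad K=\max_{0\le q\le1}e^{\epsilon q/2}\Big(1+\frac{q(1-q)}{n\lambda}\Big),$$
*and $\epsilon^*\le\epsilon+\log(1+\frac1{4n\lambda})$.*

PROOF: Fix the $n-1$ examples shared by two neighbors. Let $F$ be the sum of their losses and $\frac\Lambda2\|w\|^2$, so that $F$ is $\Lambda$-strongly convex. For a further example $(x,y)$, put $a=yx$, and define
$$W(b)=\operatorname{argmin}_w\,[F(w)+b\cdot w],\qquad W_a(b)=\operatorname{argmin}_w\,[F(w)+\ell(a\cdot w)+b\cdot w].$$
We claim that for every Borel set $S$,
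$$e^{-\beta}\Pr[W\in S]\le\Pr[W_a\in S]\le K\Pr[W\in S].\tag{2}$$
If $a=0$, then $W_a=W$ and the claim is clear. Otherwise, fix $u$ orthogonal to $a$. Along the line $u+ta$, set
$$w_t=W(u+ta),\qquad z(t)=a\cdot w_t,\qquad q(t)=-\ell'(z(t)).$$

*Step 1: moving along the line cancels the example.* The point $w_t$ minimizes $F(w)+(u+ta)\cdot w$. It also minimizes the convex function $\ell(a\cdot w)+q(t)\,a\cdot w$, whose gradient vanishes there. Hence it minimizes their sum:
$$W_a\big(u+(t+q(t))a\big)=w_t.\tag{3}$$

*Step 2: $q$ increases slowly.* For $s<t$, inequality (1) and $\|a\|\le1$ give
$$\Lambda\,(z(s)-z(t))^2\le(t-s)(z(s)-z(t)).$$
Thus $z$ is nonincreasing and $\frac1\Lambda$-Lipschitz. Since $q=p(z)$ and $p'=-p(1-p)$, the function $q$ is nondecreasing and Lipschitz, with $0\le q'\le q(1-q)/\Lambda$ almost everywhere.

*Step 3: substitute.* By Step 2, $t\mapsto t+q(t)$ is an increasing Lipschitz bijection of $\mathbf R$. Substituting $s=t+q(t)$ and using (3),
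$$\int\mathbf 1_S(W_a(u+sa))\,h(u+sa)\,ds=\int\mathbf 1_S(W(u+ta))\,h(u+ta)\,\rho(t)\,dt,\tag{4}$$
where
$$\rho(t)=\frac{h(u+ta+q(t)a)}{h(u+ta)}\,\big(1+q'(t)\big).$$
By the triangle inequality, the fraction lies between $e^{-\beta q}$ and $e^{\beta q}$. With Step 2, this gives $e^{-\beta}\le\rho\le K$ almost everywhere. Now integrate (4) over all $u$ orthogonal to $a$, and multiply by $\|a\|$. (If $d=1$, there is only the line $u=0$.) By Fubini's theorem, we obtain (2).

Since $W$ does not depend on the last example, (2) shows that for any two choices $a$ and $\tilde a$,
$$\Pr[W_a\in S]\le K\Pr[W\in S]\le Ke^{\beta}\Pr[W_{\tilde a}\in S].$$
This is $\epsilon^*$-differential privacy. If $n\lambda\epsilon\ge2$, then $1/\Lambda\le\beta$, so for $0\le q\le1$,
$$e^{\beta q}\Big(1+\frac{q(1-q)}\Lambda\Big)\le e^{\beta q}e^{\beta(1-q)}=e^\beta.\tag{5}$$
In this case $K=e^\beta$ and $\epsilon^*=\epsilon$. The general bound on $\epsilon^*$ follows from $q\le1$ and $q(1-q)\le\frac14$. $\square$

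Inequality (5) explains why no slack is needed. The noise moves farthest when $q$ is near 1, and there the line is hardly stretched at all.

It follows that running the original algorithm with regularization constant $\max(\lambda,\frac2{n\epsilon})$ is always $\epsilon$-differentially private, with no additional noise. The main simulations of [1] use $\lambda=0.01$ and five-fold cross-validation on 17,500 points. There $n\lambda=140$, so the original privacy claim holds for every $\epsilon\ge1/70$.

**Other Applications.** The proof never differentiates $F$, so it applies to nonsmooth regularizers. It also applies to closed convex constraints, which are imposed by setting the regularizer to $+\infty$ outside the feasible set.

**Theorem 2** *Suppose that each possible record $x$ determines a vector $a_x\in\mathbf R^d$ and a function $\ell_x:\mathbf R\to\mathbf R$, and that the following hold:*

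1. *$G$ is a $\Lambda$-strongly convex function that does not depend on the records.*
2. *Each $\ell_x$ is convex and differentiable, and $\ell_x'$ is $c$-Lipschitz.*
3. *$\|a_x\|\le1$ and $|\ell_x'|\le\kappa$ for all $x$, where $\kappa>0$.*

*Let $b$ have density proportional to $e^{-\epsilon\|b\|/(2\kappa)}$. Then releasing the minimizer of $G(w)+\sum_{i=1}^n\ell_{x_i}(a_{x_i}\cdot w)+b\cdot w$ is $\big(\epsilon+\log(1+c/\Lambda)\big)$-differentially private.*

The proof is in the appendix, where we also deduce the theorem of [2].

## 5 Tightness of the Guarantee

The next result shows that the simpler proof gives nothing away.

**Theorem 3** *Fix $d\ge2$ and $\epsilon,\Lambda>0$. Let $\epsilon^*$ be the value in Theorem 1 for $n\lambda=\Lambda$, and let $\gamma<\epsilon^*$. Then, for all sufficiently large $n$, Algorithm 1 with $\lambda=\Lambda/n$ is not $\gamma$-differentially private. Moreover, $\epsilon^*>\epsilon$ whenever $\Lambda\epsilon<2$.*

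The proof, given in the appendix, constructs neighbors for which both bounds on $\rho$ are nearly attained at the same output.

Thus no guarantee that depends only on $n\lambda$ and $\epsilon$ improves on Theorem 1, and the constant 2 in its condition cannot be lowered. A better bound may still hold for a particular $n$, or for $d=1$.

## 6 Conclusion

We have shown that the privacy of objective perturbation for linear classifiers follows from a substitution in one variable. For logistic regression, this gives the guarantee claimed in [1] when $n\lambda\epsilon\ge2$, and its optimal replacement in terms of $n\lambda$ and $\epsilon$ otherwise. The proof also isolates the role of regularization, which is to limit how much one example can stretch a line in the space of noise vectors.

The argument requires each loss to depend on $w$ through a single inner product. For smooth losses not of this form, the determinant method remains the more general tool [9]. We leave open the exact privacy parameter of Algorithm 1 for each fixed $n$ and $d$.

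## Appendix

Here we prove Theorems 2 and 3. Theorem 1 does not depend on anything in this appendix.

PROOF: (Of Theorem 2) Let $F$ be $G$ plus the losses of the $n-1$ shared records. It is $\Lambda$-strongly convex. For the remaining record $x$, put $a=a_x$ and $\ell=\ell_x$, and let $h$ be the density of $b$. Define $W$, $W_a$, $z$ and $q$ as in the proof of Theorem 1.

Step 1 uses only the convexity and differentiability of $\ell$, so (3) holds. As in Step 2, $z$ is nonincreasing and $\frac1\Lambda$-Lipschitz. Therefore $q=-\ell'(z)$ is nondecreasing and $\frac c\Lambda$-Lipschitz, and $|q|\le\kappa$. So (4) holds, with
$$e^{-\epsilon/2}\le\rho\le e^{\epsilon/2}(1+c/\Lambda)$$
almost everywhere. Integrating over $u$ gives
$$e^{-\epsilon/2}\Pr[W\in S]\le\Pr[W_a\in S]\le e^{\epsilon/2}(1+c/\Lambda)\Pr[W\in S],$$
which also holds trivially when $a=0$. Applying the upper bound to one record and the lower bound to the other proves the theorem. $\square$

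**The theorem of [2].** Section 3.3.2 of [2] assumes a twice differentiable, 1-strongly convex regularizer $N$, and a twice differentiable convex loss with $|\ell'|\le1$ and $|\ell''|\le c$. It asserts $\epsilon_p$-differential privacy for an algorithm with two cases. Both follow from Theorem 2 with $\kappa=1$.

- If $\epsilon_p>2\log(1+\frac c{n\lambda})$, the algorithm uses $G=n\lambda N$ and $\epsilon=\epsilon_p-2\log(1+\frac c{n\lambda})$. Theorem 2 gives the parameter $\epsilon_p-\log(1+\frac c{n\lambda})\le\epsilon_p$.
- Otherwise, it uses $\epsilon=\epsilon_p/2$, and adds a quadratic term that raises the strong convexity constant to $\Lambda=c/(e^{\epsilon_p/4}-1)$. Theorem 2 gives the parameter $3\epsilon_p/4\le\epsilon_p$.

PROOF: (Of Theorem 3) We use the notation of the proof of Theorem 1. For a lower bound we need the exact value of $\rho$. Here $F$ is smooth, its Hessian is positive definite, and $W$ is the inverse of $-\nabla F$. By the inverse function theorem, $z'(t)=-a^T(\nabla^2F(w_t))^{-1}a$. Hence $\rho(t)=\rho_a(w_t)$, where
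$$\rho_a(w)=e^{\beta(\|b\|-\|b+qa\|)}\big(1+q(1-q)\,a^TH^{-1}a\big),$$
with $b=-\nabla F(w)$, $q=p(a\cdot w)$ and $H=\nabla^2F(w)$. This is the analogue, for the density $h$, of the formula in [9].

Integrating (4) gives $\Pr[W_a\in S]=\mathbf E[\mathbf 1_S(W)\rho_a(W)]$. The function $\rho_a$ is continuous. Also, $W$ lands in every open ball with positive probability, because it is continuous and onto and $h>0$. It therefore suffices to find shared examples, vectors $a,\tilde a$ and a point $w$ with $\rho_a(w)>e^\gamma\rho_{\tilde a}(w)$. A small ball around $w$ then violates Definition 1.

Since $\gamma<\epsilon^*$, we can fix $q\in(0,1)$ with
$$e^{\beta+\beta q}\Big(1+\frac{q(1-q)}\Lambda\Big)>e^\gamma.$$
Let $\zeta$ satisfy $p(\zeta)=q$, and let $e_1,e_2$ be orthonormal. For $n>\zeta^2$, take $w=\sqrt n\,e_1$ and the unit vectors
$$a=\frac\zeta{\sqrt n}\,e_1-\sqrt{1-\frac{\zeta^2}n}\;e_2,\qquad\tilde a=-n^{-1/4}e_1+\sqrt{1-n^{-1/2}}\;e_2.$$
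Let all $n-1$ shared examples be $(\tilde a,1)$. Then $p(a\cdot w)=q$, while $r=p(\tilde a\cdot w)$ satisfies $0<1-r\le e^{-n^{1/4}}$. As $n\to\infty$, we have $a\to-e_2$ and $\tilde a\to e_2$, and
$$\frac bn=\frac{(n-1)r\tilde a-\Lambda\sqrt n\,e_1}n\to e_2,\qquad H=\Lambda I+(n-1)r(1-r)\,\tilde a\tilde a^T\to\Lambda I.$$
For any convergent sequence $v_n\to v$, it follows that
$$\|b+v_n\|-\|b\|=\frac{2b\cdot v_n+\|v_n\|^2}{\|b+v_n\|+\|b\|}\to e_2\cdot v.$$
Taking $v_n=qa$ and $v_n=r\tilde a$ in turn, we get
$$\rho_a(w)\to e^{\beta q}\Big(1+\frac{q(1-q)}\Lambda\Big),\qquad\rho_{\tilde a}(w)\to e^{-\beta}.$$
By the choice of $q$, their ratio exceeds $e^\gamma$ for all large $n$.

Finally, at $q=1$ the function $\beta q+\log(1+q(1-q)/\Lambda)$ has value $\beta$ and derivative $\beta-1/\Lambda$. If $\Lambda\epsilon<2$, this derivative is negative, so the function exceeds $\beta$ just to the left of 1. Then $K>e^\beta$, and $\epsilon^*>\epsilon$. $\square$
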